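# Limits of Learning Across Consumer Segments in Online Pricing with a Shared Demand Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer posts one price to all consumers and sees each consumer's segment only after the purchase decision. Misra, Schwartz and Abernethy assume that valuations lie within a common distance $\delta$ of their segment's midpoint, and use this to learn across segments. Their regret bound, however, does not depend on the segments. We ask how much such learning can gain under the stronger assumption that segments share the entire unknown distribution of deviations from the midpoint. Fix $\delta$ and take any $S$ segments whose midpoints lie in an interval of length $\delta/4$. Over $T$ periods, every policy has worst-case regret $\Omega(T^{2/3}S^{-1/3}+\sqrt T)$ against the best fixed price, even if it is told the midpoints. For equally sized, suitably separated segments we attain this bound up to logarithms: for every $S$ when midpoints are known, and for $S\le T^{1/14}$ when they are not. No smoothness is assumed. When known midpoints in such an interval follow an Ahlfors regular distribution of dimension $d$, the optimal regret exponent is $(2-d)/(3-d)$.

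## 1 Introduction

### 1.1 Overview

Picture a manager who must show the same price to every visitor of an online store. She learns a visitor's segment only after the visitor has bought or left. The label arrives too late to affect the price. Can it still make her price experiments cheaper?

Misra et al. [2017] build their UCB-PI algorithm on the idea that it can. They assume that all segments have the same range of heterogeneity $\delta$, estimate it from all segments together, and switch off dominated prices. Their simulations show large gains. Their guarantee, for a finite menu of prices $p_k$ with profit gaps $\Delta_k$, has order $\sum_k p_k\log T/\Delta_k$. Neither $\delta$ nor the number of segments appears in it. On a tuned grid it gives regret $\tilde O(T^{2/3})$ against the best price in $[0,1]$, the rate available with no segments at all.

We take their idea to its natural extreme and let segments share the whole shape of demand. For example, suppose segments A, B and C have midpoints of 40, 45 and 55 cents. A consumer in B who faces a price of 50 cents is then exactly as likely to buy as a consumer in A facing 45, or one in C facing 60. An experiment at one price informs the manager about prices she has not tried.

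A rough count suggests the size of the gain. With $K$ prices and $S$ segments, the $KS$ purchase probabilities reduce to about $K$ points on one curve. Demand at a given price averages $S$ of these points, so its variance falls by a factor of $S$. Regret should then be about $T/K+\sqrt{TK/S}$, which is $T^{2/3}S^{-1/3}$ at the best $K$.

This count leaves two questions open. First, demand is now a convolution, and a better policy might exploit that structure further. Second, the manager does not know the midpoints. Estimating them to within $1/K$ from random prices takes about $SK^2$ consumers. That leads to regret $S^{1/3}T^{2/3}$, which is worse than ignoring the segments.

### 1.2 Contributions

Our first contribution is a lower bound. When the midpoints lie within $\delta/4$ of each other, no policy gains more than a factor of order $S^{1/3}$, and none beats $\sqrt T$ (Theorem 1). The proof uses an exact deconvolution that makes profit flat for any such distribution of midpoints. With known midpoints the bound is tight up to logarithms, both for equal, separated segments and for regular fractal distributions (Corollary 3).

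Our second contribution is a policy that attains the same rate without knowing the midpoints, for $S\le T^{1/14}$ equal, separated segments (Theorem 4). It aligns segments using prices close to those still under consideration. Where two segments cannot be aligned precisely, it certifies that the curve is flat enough on average for the error to be harmless.

Finally, we show that the gain needs the shared shape, and that for some midpoints it also needs the labels (Theorem 5).

### 1.3 Related Literature

#### 1.3.1 Literature on Pricing

The $T^{2/3}$ rate for unrestricted demand goes back to Kleinberg and Leighton [2003]. So does the method of hiding a small peak in a flat profit curve, which we use.

One stream studies consumer types that each have a single valuation. Cesa-Bianchi et al. [2019] treat unobserved types. Lykouris et al. [2025] also allow a type identifier to be revealed after the sale. Naderivarandi and Branke [2026] adopt the information structure of Misra et al. with $\delta=0$, and prove logarithmic regret against a price grid. In these models each type contributes one more jump to be located. Our segments have arbitrary internal heterogeneity, and each gives another view of the same curve. We know of no earlier regret bound for this information structure that decreases with the number of segments.

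A shared unknown noise distribution is standard in contextual pricing. There the seller sees the context before pricing and competes with personalized prices. The worst-case rate is $\tilde\Theta(T^{2/3})$ for Lipschitz noise [Xu and Wang, 2022, Tullii et al., 2024], and for arbitrary bounded noise with well-conditioned stochastic contexts [Xu and Wang, 2026]. Chai et al. [2026] study feature diversity under smoothness assumptions. We borrow three devices from this literature: estimating means from uniformly random prices [Fan et al., 2024], pooling responses on a grid of residuals [Tullii et al., 2024], and marking prices down to get one-sided estimates despite jumps [Xu and Wang, 2026].

#### 1.3.2 Literature on Multi-Armed Bandits

With known midpoints, the residual "price minus midpoint" is an observed intermediate outcome. Such outcomes are known to reduce the effective number of arms [McMahan and Streeter, 2009, Lattimore et al., 2016, Eldowa et al., 2024]. Our Theorem 2 adapts this principle to discontinuous demand, and we claim little novelty for it. With unknown midpoints the outcome is not observed, so those results do not apply.

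We choose samples independently of responses within each pooling run, following Auer [2002]. The averaging step in our lower bound follows Auer et al. [2002]. Estimating a shift between curves of a common shape is a classical offline problem [Härdle and Marron, 1990]. Here the samples used for alignment also cost profit.

## 2 Monopoly Pricing with a Shared Demand Shape

### 2.1 Model setup and maintained assumptions

Fix $\delta\in(0,1/3]$. In each period $t\le T$ the firm posts a price $p_t\ge0$. A consumer arrives from an independently drawn segment $s_t$ and buys if $v_{s_t}+\xi_t\ge p_t$. The firm then observes the decision and $s_t$. Midpoints $v_s$ lie in $[\delta,1-\delta]$, deviations satisfy $|\xi_t|\le\delta$, and segment sizes are known.

This is the setting of Misra et al., except that prices are continuous and may change after every consumer. We add one assumption that they do not make.

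**Shared shape.** The $\xi_t$ are i.i.d. and independent of the segments, with an arbitrary unknown survival function $G(x)=\Pr(\xi_t\ge x)$.

Let $\psi$ be the distribution of $v_{s_t}$. Demand and profit are
$$D(p)=\int G(p-v)\,d\psi(v),\qquad \pi(p)=\max(p,0)\,D(p).$$
An instruction to post a negative price means posting zero, which produces the same response.

### 2.2 Regret and measures of segmentation

Let $\pi^*=\max_p\pi(p)$ and $\Delta(p)=\pi^*-\pi(p)$. Regret is $\mathbb E\sum_t\Delta(p_t)$. Since demand is nonincreasing, a markdown costs at most its size:
$$\Delta(p-x)\le\Delta(p)+x\qquad(x\ge0).\tag{1}$$

Let $R_T(\psi)$ be the minimax regret over all $G$ when the firm knows $\psi$ and the midpoint of every segment. In this case we also allow a continuum of segments. We call $\psi$ *overlapping* if it is supported in an interval of length $\delta/4$.

Two quantities describe how finely $\psi$ is spread. The first is $\mathcal N(w)$, the least number of intervals of length $w$ that cover its support. The second is $Q(h)=\sup_x\psi([x,x+h])$.

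Constants $c,C>0$ depend only on $\delta$. The notation $\tilde O$ also hides a fixed power of $\log T$.

## 3 The Value of Learning Across Segments

We state the results and their intuition here. Complete proofs are in the Appendices.

### 3.1 A limit for every policy

**Theorem 1.** *There is $c>0$ such that, for every overlapping $\psi$ and every $T$:*

*(a) $R_T(\psi)\ge c\sqrt T$;*

*(b) $R_T(\psi)\ge cTw$ for every $w>0$ with $w\mathcal N(w)\le c$ and $Tw^3\mathcal N(w)\le c$.*

*In particular, with at most $S$ segments of any sizes, $R_T(\psi)=\Omega(T^{2/3}S^{-1/3}+\sqrt T)$.*

We first choose $G$ so that profit is constant and maximal on an interval. We then favor a hidden price $\theta$ by raising $G$ near all the points $\theta-v_s$ at once. These $S$ bumps add up at $\theta$. They are also $S$ times easier to find than one bump, and their contribution to the divergence is cubic in their width. This produces the cube root.

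### 3.2 Theoretical performance with known midpoints

**Theorem 2.** *For every $\psi$ and every $h=1/K$ with $K$ a positive integer,*
$$R_T(\psi)=\tilde O\big(Th+Q(h)/h^2\big).$$

**Corollary 3.** *Let $\psi$ be overlapping.*

*(a) If there are $S$ equally sized segments with midpoints at least $\min\{(ST)^{-1/3},\delta/(4S)\}$ apart, then*
$$R_T(\psi)=\tilde\Theta\big(T^{2/3}S^{-1/3}+\sqrt T\big).$$

*(b) Suppose $\psi$ is Ahlfors regular of dimension $d\in[0,1]$, meaning that $\psi([v-r,v+r])\asymp r^d$ for $v$ in its support and $0<r\le1$. Then, with constants that may depend on $\psi$,*
$$R_T(\psi)=\tilde\Theta\big(T^{(2-d)/(3-d)}\big).$$

Thus every exponent between $1/2$ and $2/3$ occurs. Midpoints spread uniformly over a scaled middle-thirds Cantor set give an exponent of about $0.578$.

### 3.3 Theoretical performance with unknown midpoints

**Theorem 4.** *Suppose there are $S\le T^{1/14}$ equally sized segments with midpoints at least $(S^2/T)^{1/3}$ apart. A policy that knows only $S$ and $T$ has regret $\tilde O(T^{2/3}S^{-1/3})$, uniformly over such midpoints and over $G$.*

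The midpoints need not be overlapping. When they are, Theorem 1 shows that revealing them would improve the worst-case guarantee by at most logarithmic factors.

The policy works on a grid of width $h\approx(ST)^{-1/3}$. Random prices can locate the midpoints to within about $Sh$ at an affordable cost. To do better, the policy compares pairs of segments on the part of $G$ that both see near active prices. It finds the smallest scale on which that part visibly drops. The drop aligns the pair at that scale. The absence of a drop at half that scale bounds the total bias caused by the remaining error.

## 4 Comparison with Alternative Information Settings

**Theorem 5.** *In each of the following settings, every policy has worst-case regret $\Omega(T^{2/3})$, even with known midpoints.*

*(a) $\psi$ is any overlapping distribution and labels are observed, but each segment may have its own distribution of deviations on $[-\delta,\delta]$.*

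*(b) The shape is shared but labels are not observed. There are $2\le S\le T^{1/6}$ equally sized segments, with explicit overlapping midpoints at least $\delta/(16S)$ apart.*

Part (a) transfers the Kleinberg–Leighton bound to the original assumptions of Misra et al. For fixed $\delta$, a common range alone cannot improve the worst-case order.

Part (b) uses midpoints whose pairwise differences are all distinct. Away from the hidden price, at most one segment then sees a bump, and without labels its signal is diluted by the others. With $S=\lfloor T^{1/14}\rfloor$ and large $T$, a firm that knows these midpoints but sees no labels has regret $\Omega(T^{2/3})$. A firm that sees labels but knows no midpoints achieves $\tilde O(T^{9/14})$.

## 5 Conclusion and Future Research

Labels that arrive too late for pricing can still reduce regret by a polynomial factor. For equal, separated, overlapping segments with a shared shape, the factor is $\min\{S^{1/3},T^{1/6}\}$ up to logarithms when midpoints are known. The same factor is attainable with unknown midpoints when $S\le T^{1/14}$.

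These results concern rates, and our constants are not tuned for practice. The exponent $1/14$ comes from our alignment procedure, and we do not know the optimal regret with unknown midpoints beyond it. Further work could also determine the rate for widely dispersed midpoints, where our upper bounds apply but our lower bound does not.

## Appendix A1: Lower bounds

### Problem definition and preliminaries

Let $\psi$ be supported in $[\underline v,\underline v+\delta/4]\subset[\delta,1-\delta]$. Define
$$I=[\underline v+0.3\delta,\ \underline v+0.5\delta],\qquad X=[-0.4\delta,\ \delta].$$
We use Pinsker's inequality, the chain rule for Kullback–Leibler divergence, and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

**Lemma 6.** *There are a survival function $G_0$ of a law on $[-\delta,\delta]$ and a number $\kappa$ such that its profit satisfies $\pi_0\le\kappa$ everywhere and $\pi_0=\kappa$ on $I$. On $X$, the function $G_0$ has slope at most $-\delta/2$ and takes values in $[\delta/2,\,1-\delta^2/20]$.*

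*Proof.* Let $M(\lambda)=\int e^{\lambda(v-\underline v)}d\psi(v)$, so that $1\le M(\lambda)\le e^{\lambda\delta/4}$ for $\lambda\ge0$. Define the nonincreasing function
$$F(x)=\int_0^\infty\frac{e^{-\lambda(x+\underline v)}}{M(\lambda)}\,d\lambda\ \in(0,\infty].$$
By Tonelli's theorem, for every $p>0$,
$$\int F(p-v)\,d\psi(v)=\int_0^\infty e^{-\lambda p}\,d\lambda=\frac1p.\tag{2}$$
For $x\in[-\delta/2,\delta]$ we have $x+\underline v\ge\delta/2$ and $x+\underline v+\delta/4\le1$. The bounds on $M$ therefore give $1\le F(x)\le2/\delta$ and $F'(x)\le-1$.

Set $\kappa=1/F(-\delta/2)\ge\delta/2$. Let $G_0=\min(1,\kappa F)$ on $(-\infty,\delta]$ and $G_0=0$ beyond $\delta$. Then $G_0\le\kappa F$, with equality on $[-\delta/2,\delta]$. For $p\in I$, all residuals $p-v$ lie in $[0.05\delta,0.5\delta]$, so (2) gives the claims about profit. The remaining claims follow from the bounds on $F$ and $F'$ and from $G_0(-\delta/2)=1$. ∎

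Call $f:\mathbb R\to\mathbb R$ *admissible* if it is $\delta/2$-Lipschitz and vanishes outside $X$. Then $G_0+f$ is nonincreasing and agrees with $G_0$ at the ends of $X$. It is therefore a valid survival function, and its values on $X$ stay in $[\delta/2,1-\delta^2/20]$. In particular,
$$\mathrm{kl}\big(G_0(x),G_0(x)+f(x)\big)\le Cf(x)^2\quad\text{for all }x.\tag{3}$$

**Lemma 7.** *Consider environments indexed by $\theta\in I$ with demand $D_0(p)+\Gamma(\theta-p)$, where $D_0$ is demand under $G_0$, $\Gamma\ge0$ and $\Gamma(0)>0$. Suppose the divergence of one observation at price $p$, from the $G_0$ environment to environment $\theta$, is at most $\Lambda(\theta-p)$. If*
$$\int\Gamma\le\frac{\delta^2\Gamma(0)}{40}\qquad\text{and}\qquad T\int\Lambda\le\frac{\delta}{40},$$
*then every policy has regret at least $\delta\Gamma(0)T/4$ for some $\theta$.*

*Proof.* Let $Z=\{z:\Gamma(z)>\delta\Gamma(0)/2\}$. By Markov's inequality, $|Z|\le\delta/20=|I|/4$.

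In environment $\theta$, the price $\theta$ earns at least $\kappa+\delta\Gamma(0)$. A price $p$ with $\theta-p\notin Z$ earns at most $\kappa+\delta\Gamma(0)/2$, since prices above 1 earn nothing.

Draw $\theta$ uniformly from $I$. Under $G_0$ the prices are independent of $\theta$, so $\theta-p_t\in Z$ with probability at most $1/4$. By the chain rule, the divergence between histories, averaged over $\theta$, is at most $T\int\Lambda/|I|\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. Hence, averaged over $\theta$, each period loses at least $\delta\Gamma(0)/2$ with probability at least $1/2$. ∎

### Bounds for every policy

*Proof of Theorem 1.* (b) For small $c$ the hypothesis implies $w\le\delta/10$. Let
$$g(x)=\tfrac\delta2\big(w-\operatorname{dist}(x,\operatorname{supp}\psi)\big)_+,\qquad G_\theta(x)=G_0(x)+g(\theta-x).$$
For $\theta\in I$ the perturbation is supported in $[-0.05\delta,0.6\delta]$, so it is admissible. By (3), we may take
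$$\Gamma(z)=\int g(z+v)\,d\psi(v),\qquad\Lambda(z)=C\int g(z+v)^2\,d\psi(v).$$
Here $\Gamma(0)=\delta w/2$, and the support of $g$ has measure at most $3w\mathcal N(w)$. Thus $\int\Gamma\le3w\mathcal N(w)\Gamma(0)$ and $\int\Lambda\le Cw^3\mathcal N(w)$. Lemma 7 applies.

(a) Let $f$ equal 1 on $[0,\delta/2]$, fall linearly to 0 at the ends of $X$, and vanish outside $X$. For $\zeta$ a small constant times $T^{-1/2}$, both $\pm\zeta f$ are admissible.

The profits $\pi_\pm$ under $G_0\pm\zeta f$ equal $\kappa\pm\zeta p$ on $I$, and $\pi_++\pi_-\le2\kappa$ everywhere. Comparing with the two ends of $I$, the gaps satisfy $\Delta_+(p)+\Delta_-(p)\ge\zeta|I|$ for every $p$. The divergence between the two histories is at most $CT\zeta^2\le1/2$, so their total variation distance is at most $1/2$. The two regrets therefore sum to at least $T\zeta|I|/2$.

For the last claim, note that $\mathcal N(w)\le S$. If $S\le\sqrt T$, use (b) with $w=c(ST)^{-1/3}$. Otherwise $T^{2/3}S^{-1/3}\le\sqrt T$, and (a) suffices. ∎

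*Proof of Theorem 5.* Let $\phi(z)=\frac\delta2(w-|z|)_+$ with $w=cT^{-1/3}$ and $c$ small.

(a) Give the segment with midpoint $v$ the survival function $G_0(x)+\phi(\theta-v-x)$. Each perturbation is admissible. Lemma 7 applies with $\Gamma=\phi$ and $\Lambda=C\phi^2$.

(b) Choose a prime $q$ with $S<q\le2S$. Let $k_s=2qs+(s^2\bmod q)$ for $0\le s<S$. Erdős and Turán [1941] show that the differences $k_s-k_{s'}$, for $s\ne s'$, are distinct. Also $k_s<4S^2$, and consecutive terms differ by more than $S$. So the midpoints $v_s=\underline v+\delta k_s/(16S^2)$ are overlapping and have the stated separation.

Use $G_\theta$ from the proof of Theorem 1. Since $S^2\le T^{1/3}$, we have $w\le\delta/(32S^2)$. Hence
$$\Gamma(z)=\phi(z)+\frac1S\sum_{s\ne s'}\phi(z+v_s-v_{s'}),$$
and at most one term is nonzero at any $z$. It follows that $\int\Gamma=Sw\Gamma(0)\le c\,\Gamma(0)$ and $\int\Gamma^2\le2\int\phi^2\le Cw^3$.

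If $\Gamma(\theta-p)\ne0$, then $|p-\theta|\le0.35\delta$, so every $p-v_s$ lies in $[-0.3\delta,0.85\delta]\subset X$. Demand at $p$ then lies in $[\delta/2,1-\delta^2/20]$. Without labels the observation is one Bernoulli variable with this mean. Lemma 7 therefore applies with $\Lambda=C\Gamma^2$. ∎

## Appendix A2: Pooling and elimination

### Analysis techniques: concentration and a counting potential

Let $L=20\ln T$ and $h=1/K$. We may assume that $T$ is large, $K\le T$ and $Lh\le1$. Otherwise the claimed upper bounds are trivial, since $Q(h)\ge h$.

The policies below compute $O(T^2)$ estimates. Given that all earlier steps succeeded, each estimate misses its stated accuracy with probability at most $2e^{-L/2}=2T^{-10}$. Failures therefore add $O(1)$ to regret, and we bound the expected cost of each step assuming that earlier steps succeeded. The policies stop at period $T$, and act arbitrarily if a failure leaves a step undefined.

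A *probe* $i$ consists of a price and a rule that, depending on the label, either files the response in a cell $c\in\mathcal C$ or discards it. Let $w_i(c)$ be the known probability of filing in $c$.

**Lemma 8.** *Suppose $w_i(c)\le Q$ for all $i$ and $c$. Suppose that every price and label filed in cell $c$ has purchase probability in $[\alpha_c,\beta_c]\subset[0,1]$. Given $\epsilon\in(0,1]$, let $\rho=\min\{\epsilon/2,\ \epsilon^2/(QL)\}$. There is a procedure whose estimates satisfy*
$$\sum_cw_i(c)\alpha_c-\epsilon\le\hat\mu_i\le\sum_cw_i(c)\beta_c+\epsilon,$$
*each failing with probability at most $2e^{-L/2}$. Within the horizon, it plays at most $|\mathcal C|L/\rho$ probes in expectation, and plays probe $i$ at most $|\operatorname{supp}w_i|L/\rho$ times in expectation.*

*Proof.* Let $n_c$ count the responses filed in $c$, and let $y_c$ count the purchases among them. While some probe has $\sum_cw_i(c)/(1+n_c)>\rho$, play the first such probe. Then output
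$$\hat\mu_i=\sum_c\frac{w_i(c)\,y_c}{1+n_c}.$$

The sequence of probes depends only on the labels. Given the labels, responses are independent. The conditional mean of $\hat\mu_i$ lies between $\sum_cw_i(c)\alpha_c-\rho$ and $\sum_cw_i(c)\beta_c$. The squared coefficients of the responses sum to
$$\sum_c\frac{w_i(c)^2n_c}{(1+n_c)^2}\le Q\rho\le\frac{\epsilon^2}{L}.$$
Hoeffding's inequality with deviation $\epsilon/2$ gives the accuracy claim.

For the counts, charge $1/(1+n_c)$ to cell $c$ whenever a response is filed there. Each play has conditional expected charge above $\rho$. Each cell receives total charge at most $1+\ln T\le L$. Probe $i$ charges only cells in $\operatorname{supp}w_i$. Both bounds follow. ∎

### The elimination policy

The policy has an integer parameter $B\ge1$ and an active set, initially $A=\{0,h,\dots,1\}$. It runs phases $j=0,1,\dots$ with accuracy $\epsilon=2^{-j}$, as long as $\epsilon\ge Lh$.

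1. **Estimate.** Compute $\hat D(p)$ for $p\in A$, and set $U(p)=p\hat D(p)$.
2. **Audit.** Take the $B$ prices in $A$ with the largest $U$, or all of them if $|A|\le B$. For each, post $p-10h$ for $\lceil L/\epsilon^2\rceil$ periods. Let $\hat\pi$ be the highest average profit observed.
3. **Eliminate.** Replace $A$ by $\{\max(p-10h,0):p\in A,\ U(p)\ge\hat\pi-3\epsilon\}$.

After the last phase, the policy posts the winner of the last audit.

We require the estimates to satisfy, for some numbers $\chi(p)\ge0$ that the policy need not know,
$$D(p)-\epsilon\le\hat D(p)\le D(p-10h)+\chi(p)+\epsilon,\qquad\sum_{p\in A}\chi(p)\le B\epsilon.\tag{4}$$
In return, the estimation step may assume
$$\sum_{p\in A}\big(\Delta(p)-22\epsilon\big)_+\le2B\epsilon.\tag{5}$$

**Lemma 9.** *Suppose that, whenever (5) holds, the estimation step achieves (4) with expected regret at most $\mathcal R$. Then the policy has regret $\tilde O(Th+B/h+\mathcal R)$.*

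*Proof.* We show by induction that phase $j$ begins with (5) and with some $p^\circ\in A$ satisfying $\Delta(p^\circ)\le(10j+1)h$. Both hold for $j=0$, by $\Delta\le1$ and (1). Since $j\le\log_2T$, both $(10j+1)h$ and $10h$ are at most $Lh\le\epsilon$.

From (4),
$$\pi(p)-\epsilon\le U(p)\le\pi(p-10h)+\chi(p)+2\epsilon.\tag{6}$$
In particular $U(p^\circ)\ge\pi^*-2\epsilon$.

Some audited $p$ has $\Delta(p-10h)\le5\epsilon$. If $p^\circ$ is audited, this follows from (1). Otherwise $B$ audited prices have $U\ge U(p^\circ)$. One of them has $\chi\le\epsilon$, and (6) applies to it.

Audit averages are accurate to $\epsilon$ by Hoeffding's inequality. Hence $\pi^*-6\epsilon\le\hat\pi\le\pi^*+\epsilon$, and the audit winner has gap at most $7\epsilon$.

It follows that $p^\circ$ is kept, and its markdown adds at most $10h$ to its gap. By (6), every kept $p$ has $\Delta(p-10h)\le11\epsilon+\chi(p)$. This gives (5) for accuracy $\epsilon/2$ and completes the induction.

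By (1) and (5), an audit costs $O(BL/\epsilon)=O(B/h)$. The last phase has $\epsilon<2Lh$, so the remaining periods cost at most $14LhT$. There are $O(\log T)$ phases. ∎

### Bounds with known midpoints

*Proof of Theorem 2.* Take $B=1$. For $p\in A$, probe $p$ posts $p-h$ and files a consumer with midpoint $v$ in cell $c=\lfloor(p-v)/h\rfloor$. There are at most $2K+1$ cells, and $w_p(c)\le Q(h)$.

Apply Lemma 8 with $\alpha_c=G(ch)$ and $\beta_c=G((c-1)h)$. For any $(p,v)$ filed in $c$, we have $\alpha_c\ge G(p-v)$ and $\beta_c\le G(p-2h-v)$. So (4) holds with $\chi=0$.

By (1) and (5), each play costs at most $25\epsilon$. Therefore
$$\mathcal R=\tilde O\big(K+KQ(h)/\epsilon\big)=\tilde O\big(Q(h)/h^2\big),$$
using $\epsilon\ge h$ and $Q(h)\ge h$. Lemma 9 finishes the proof. ∎

*Proof of Corollary 3.* (a) If the separation is at least $(ST)^{-1/3}$, take $K=\lceil(ST)^{1/3}\rceil$, so that $Q(h)\le2/S$. If it is at least $\delta/(4S)$, then $Q(h)\le1/S+4h/\delta$, and we take $h\asymp\max\{(ST)^{-1/3},T^{-1/2}\}$. In both cases Theorem 2 matches Theorem 1.

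(b) Regularity gives $Q(h)=O(h^d)$ and, by packing, $\mathcal N(w)=O(w^{-d})$. Take $h\asymp T^{-1/(3-d)}$ in Theorem 2. For $d<1$, use Theorem 1(b) with $w$ a small multiple of $h$. For $d=1$, use Theorem 1(a). ∎

## Appendix A3: Aligning segments with unknown midpoints

### Problem definition and preliminaries

Under the hypotheses of Theorem 4, set
$$K=\lceil(ST)^{1/3}\rceil,\qquad B=\lceil K/S\rceil,\qquad J=\lceil\log_2S\rceil,\qquad\eta=2^Jh.$$
Then $S^5\le K$ and $Sh\le\eta<2Sh$. Midpoints are more than $\eta/2$ apart, and $\eta\le1$ for large $T$. A *grid point* is an element of $h\mathbb Z$.

Replace $v_s$ by $v_s+\mathbb E\xi$ and $\xi$ by $\xi-\mathbb E\xi$. This changes neither valuations nor distances between midpoints, and the argument below does not use $\delta$.

We twice use the coupon collector bound: seeing every segment $m$ times takes at most $mSL$ periods in expectation.

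**Rough midpoints.** Before the first phase, post independent uniform prices in $[0,1]$ until every segment has been seen $\lceil L/\eta^2\rceil$ times. Segment $s$ buys with probability $v_s$, so its purchase frequency is accurate to $\eta/2$. Rounding gives grid points $\tilde v_s\in[0,1]$ whose errors $e_s=\tilde v_s-v_s$ satisfy $|e_s|\le\eta$. This costs $\tilde O(S/\eta^2)=\tilde O(K^2/S)$.

We now build the estimation step of a phase in which (5) holds. Everything below is recomputed in each phase from fresh observations.

**Blocks and leaders.** For $p\in A$ let $x(p,s)=p-\tilde v_s$. The true residual is $p-v_s=x(p,s)+e_s$.

A *block* is the set of grid points in $[b\eta,(b+1)\eta)$ for an integer $b$. Segment $s$ *visits* a block if the block contains $x(p,s)$ for some $p\in A$. There are at most $4/\eta$ visited blocks, containing at most $4K$ points.

Repeatedly choose a segment that visits the most leaderless blocks, and make it their leader, until every visited block has one. Let $W_{\ell s}$ be the union of the blocks led by $\ell$ and visited by $s$.

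**Lemma 10.** *For every $s$, $\sum_\ell\sqrt{|W_{\ell s}|}\le2(J+1)\sqrt K$.*

*Proof.* Let $\ell_1,\ell_2,\dots$ be the leaders in order, and let $N_k$ count the points assigned to $\ell_k$. The $N_k$ are nonincreasing, so $N_k\le4K/k$. The greedy choice at step $k$ gives $\sum_{i\ge k}|W_{\ell_is}|\le N_k$. By Cauchy–Schwarz,
$$\sum_{k\le i<2k}\sqrt{|W_{\ell_is}|}\le\sqrt{kN_k}\le2\sqrt K.$$
Sum over $k=1,2,4,\dots,2^J$. ∎

### Analysis techniques: alignment or flatness

Let $A^+$ be the set of grid points within $15\eta$ of $A$. Post each $q\in A^+$ until every segment has been seen
$$m=\left\lceil\frac{252^2(J+1)^2LS^2}{K\epsilon^2}\right\rceil$$
times. Let $\hat y_s(q)$ be the purchase frequency among the first $m$ consumers from segment $s$.

For each pair with $W_{\ell s}\ne\emptyset$, define a nonincreasing function and a tolerance:
$$\Phi_{\ell s}(a)=\sum_{x\in W_{\ell s}}G(x+a),\qquad\tau_{\ell s}=\sqrt{|W_{\ell s}|L/m}.$$

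**Lemma 11.** *For each such pair, the policy can compute a scale $r=r_{\ell s}\in\{h,2h,4h,\dots,\eta\}$ and a number $\hat e_{\ell s}$ such that:*

*(a) $|\hat e_{\ell s}-(e_s-e_\ell)|\le2r$;*

*(b) if $r>h$, then $\Phi_{\ell s}(e_s-10r)-\Phi_{\ell s}(e_s)\le126\,\tau_{\ell s}$.*

*Proof.* If $\ell=s$, take $r=h$ and $\hat e=0$. Otherwise drop the pair subscripts. For $z\in\{\ell,s\}$ and grid points $a\in[-14\eta,4\eta]$, put
$$\hat\Phi_z(a)=\sum_{x\in W}\hat y_z(x+\tilde v_z+a).$$
Both segments visit every block of $W$, so all these prices lie in $A^+$. By Hoeffding's inequality,
$$|\hat\Phi_z(a)-\Phi(a+e_z)|\le\tau.\tag{7}$$

Say that a scale $r\in\{h,2h,4h,\dots,\eta/2\}$ *shows a drop* if some interval $[a_0,a_0+r]\subset[-12\eta,2\eta]$ with grid endpoints has
$$\hat\Phi_\ell(a_0)-\hat\Phi_\ell(a_0+r)>4\tau.$$
If no scale shows a drop, set $r=\eta$ and $\hat e=0$. Then (a) holds.

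Otherwise take the smallest such $r$, with its $a_0$. Let $y$ be the average of $\hat\Phi_\ell(a_0)$ and $\hat\Phi_\ell(a_0+r)$. By (7),
$$\Phi(a_0+e_\ell)>y+\tau,\qquad\Phi(a_0+r+e_\ell)<y-\tau.\tag{8}$$
Since $|e_s-e_\ell|\le2\eta$, monotonicity and (7) give $\hat\Phi_s(-14\eta)>y>\hat\Phi_s(4\eta)$. Choose a grid point $a_1$ with $\hat\Phi_s(a_1)\ge y>\hat\Phi_s(a_1+h)$.

Then $\Phi(a_1+e_s)\ge y-\tau$ and $\Phi(a_1+h+e_s)<y+\tau$. Comparing with (8), monotonicity forces
$$a_1+e_s<a_0+r+e_\ell\qquad\text{and}\qquad a_1+h+e_s>a_0+e_\ell.$$
So $\hat e=a_0-a_1$ is within $r$ of $e_s-e_\ell$, which proves (a).

For (b), if $r>h$ then $r/2$ shows no drop. By (7), the function $a\mapsto\Phi(a+e_\ell)$ falls by at most $6\tau$ across each grid interval of length $r/2$ in $[-12\eta,2\eta]$. At most 21 consecutive such intervals cover $[e_s-e_\ell-10r,\ e_s-e_\ell]$. ∎

**Lemma 12.** *Collecting the alignment data costs expected regret $\tilde O(S^4K)$ per phase.*

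*Proof.* For $q\in A^+$, choose $p(q)\in A$ within $15\eta$ of $q$. Then
$$\Delta(q)\le\Delta(p(q))+15\eta+\big[D(q-15\eta)-D(q)\big].$$
For $q\le p(q)$ this follows from (1). For $q>p(q)$ it follows from $\pi(p(q))-\pi(q)\le D(p(q))-D(q)$.

Sum over the $O(K)$ points of $A^+$. The brackets telescope to at most $15\eta K$. Each $p\in A$ is chosen at most $61S$ times, so (5) gives $\sum_q\Delta(p(q))=O(K\epsilon+SB\epsilon)=O(K\epsilon)$. Hence $\sum_q\Delta(q)=O(K(\epsilon+\eta))$.

Each price is posted at most $mSL$ times in expectation. The cost is therefore
$$\tilde O\big(SK+S^3(\epsilon+\eta)/\epsilon^2\big)=\tilde O(S^4K),$$
because $\epsilon\ge h$ and $\eta<2Sh$. ∎

### Bounds for the full policy

*Proof of Theorem 4.* For $p\in A$ and a segment $s$, let $b$ index the block containing $x(p,s)$, and let $\ell$ be its leader. Give $(p,s)$ the scale $r=r(p,s)=r_{\ell s}$ and the cell
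$$c=(b,r,k),\qquad k=\big\lfloor(x(p,s)+\hat e_{\ell s})/r\big\rfloor.$$
The number $z_c=(k-2)r+e_\ell$ depends only on the cell. By Lemma 11(a),
$$z_c\le p-v_s\le z_c+5r.\tag{9}$$

Since $|\hat e_{\ell s}|\le4\eta$, each block has at most $11\eta/r$ cells of scale $r$. There are thus at most $44/r$ cells of that scale. For fixed $p$, segments in the same cell have midpoints less than $3\eta$ apart, so there are at most six of them.

*Estimates.* Run Lemma 8 once for each of the $J+1$ scales, with $Q=6/S$ and accuracy $\epsilon/(J+1)$. At scale $r$, probe $p$ posts $p-5r$. It files a response from segment $s$ in the cell of $(p,s)$ if $r(p,s)=r$, and discards it otherwise.

By (9) we may take $\alpha_c=G(z_c)$ and $\beta_c=G(z_c-5r)$. For every $(p,s)$ in cell $c$, (9) also gives $\alpha_c\ge G(p-v_s)$ and $\beta_c\le G(p-v_s-10r)$. Let $\hat D(p)$ be the sum of the estimates for probe $p$ over all scales. Then
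$$D(p)-\epsilon\le\hat D(p)\le\frac1S\sum_sG\big(p-v_s-10r(p,s)\big)+\epsilon.$$
This is the first part of (4), with
$$\chi(p)=\frac1S\sum_{s:\,r(p,s)>h}\Big[G\big(p-v_s-10r(p,s)\big)-G(p-v_s)\Big].$$

For fixed $s$, the map $p\mapsto x(p,s)$ is injective and takes values in $\bigcup_\ell W_{\ell s}$. All the differences of $G$ involved are nonnegative. Lemmas 11(b) and 10 therefore give
$$\sum_{p\in A}\chi(p)\le\frac1S\sum_s\sum_{\ell:\,r_{\ell s}>h}\big[\Phi_{\ell s}(e_s-10r_{\ell s})-\Phi_{\ell s}(e_s)\big]\le252(J+1)\sqrt{\frac{KL}{m}}\le\frac{K\epsilon}{S}\le B\epsilon.$$
So (4) holds.

*Cost.* By (1), a play of probe $p$ at scale $r$ costs at most $22\epsilon+5r+(\Delta(p)-22\epsilon)_+$. Each probe uses at most $S$ cells. The two counts in Lemma 8, together with (5), bound the expected cost at this scale by
$$\frac L\rho\left[\frac{44}{r}(22\epsilon+5r)+2SB\epsilon\right]=O\!\left(\frac{LK\epsilon}{\rho}\right).$$
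Here $1/\rho=\tilde O(1/\epsilon+1/(S\epsilon^2))$. The cost is thus $\tilde O(K+K/(S\epsilon))=\tilde O(K^2/S)$.

Adding the scales and Lemma 12 gives $\mathcal R=\tilde O(K^2/S+S^4K)$, which is $\tilde O(K^2/S)$ because $S^5\le K$. By Lemma 9, and including the cost of the rough midpoints, total regret is
$$\tilde O\big(T/K+K^2/S\big)=\tilde O\big(T^{2/3}S^{-1/3}\big).\qquad∎$$
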